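# Tight Bounds for Finding the Max with the Crowd under Variable Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

People who order two items make fewer mistakes when the items are far apart. In the *variable error model* of Davidson, Khanna, Milo and Roy, a question about two elements whose ranks differ by $\Delta$ is answered wrongly with probability at most $1/f(\Delta)$. They showed that $n+o(n)$ questions find the maximum of $n$ elements with any fixed failure probability $\delta$, and gave sharper upper bounds for linear and exponential $f$.

We give a new algorithm and a matching lower bound. The optimal number of questions is $(1-\delta)n$ plus an overhead, which we determine for every $f$ of at most exponential growth, up to constant factors in the overhead and in its dependence on $\delta$. For linear $f$ and $\delta\ge 1/n$, the optimum is $(1-\delta)n+\Theta(\sqrt n+1/\delta)$. For exponential $f$ and $\delta\ge2^{-n}$, it is $(1-\delta)n+\Theta(\log\frac n\delta\log\log\frac n\delta)$. The upper bounds hold in every execution, while the lower bounds hold even for the expected number of questions. We also improve the bounds for top-k queries.

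**Keywords:** crowd sourcing, max, top-k, noisy comparisons, lower bounds

## 1. INTRODUCTION

Suppose that a relief agency has photographed every building in a town after a storm, and wants to inspect the worst case first:

```
SELECT most-damaged(photo)
FROM surveyDB
```

The function *most-damaged* is evaluated by paying workers to look at pairs of photos. A worker will almost never rank an intact house above a collapsed one, but may well misorder two damaged roofs. How many questions must the agency pay for?

Davidson, Khanna, Milo and Roy [4, 5] introduced the variable error model for queries of this kind. They showed that a knockout tournament, with questions repeated only near the root, uses $n+o(n)$ questions when the error function $f$ is unbounded. The effect of the errors is thus confined to a lower-order term. In this paper we determine the size of that term.

The right baseline is $(1-\delta)n$, for an elementary reason: an algorithm that may fail with probability $\delta$ can ignore a random $\delta$ fraction of its input. Hence every unit of failure probability spent on wrong answers costs $n$ questions, and this must be balanced against the cost of repeating questions. We show that this balance determines the complexity of the problem.

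**Contributions.**

- We give an algorithm for max that works for every error function. It compares almost every element just once, against a pivot that is high in the order but safely below the top. For linear $f$ it never uses more than $n+O(1/\delta)$ questions, and for exponential $f$ never more than $n+O(\log\frac1\delta\log\log\frac1\delta)$.

- We prove a lower bound for every error function. It matches the algorithm when $f$ grows at most exponentially, which includes the logarithmic, linear and exponential functions analyzed in [4]. For faster growth, a factor $O(\log\log n)$ in the overhead remains open.

- For polynomial $f$ and polynomially small $\delta$, we show that the leading constant is a step function of the exponent of $\delta$.

- For top-k with $f(\Delta)=\Omega(\Delta)$ and fixed $\delta$, we show that $n+o(n)$ questions suffice for all $k=o(n/\log^2n)$. The bound of [4] requires $k=o(\sqrt n)$.

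| Error function | Upper bound of [4] | Optimum (this paper) |
|---|---|---|
| unbounded, $\delta$ fixed | $n+o(n)$ | $(1-\delta)n+o(n)$ |
| logarithmic, $\delta$ fixed | $n+O(n^{1-\Omega(\delta)})$ | $(1-\delta)n+\Theta(n/\log n)$ |
| linear, $\delta\ge 1/n$ | $n+O(\frac{\log\log n}{\delta^2}\log\frac1\delta)$ | $(1-\delta)n+\Theta(\sqrt n+\frac1\delta)$ |
| exponential, $\delta\ge2^{-n}$ | $n+O(\log^2\frac1\delta)$ | $(1-\delta)n+\Theta(\log\frac n\delta\log\log\frac n\delta)$ |

**Outline of paper.** Section 2 discusses earlier work, and Section 3 sets up the model and our tools. Section 4 contains the main theorem, its proof and its extensions. Section 5 lists open problems. Proofs omitted from the text appear in the appendix.

## 2. RELATED WORK

The closest work is [4] and its journal version [5]. The bounds of [4] are recalled in Theorem 1. We know of no later improvement in this model, and of no lower bound that reflects the growth of $f$.

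When every answer is wrong with a constant probability, Feige, Raghavan, Peleg and Upfal [7] showed that max takes $\Theta(n\log\frac1\delta)$ questions. Zhu et al. [14] found the leading constant for vanishing $\delta$. Rounds of interaction are studied in [2, 3], approximate selection in [10], and approximate maxima under stochastic transitivity in [6]. These results do not address the lower-order term studied here.

We use several known ideas. Filtering against a sampled pivot goes back to Floyd and Rivest [8], and lower-order terms for error-free selection near the top were studied by Matula and by Yao and Yao (see [13]). Spending more repetitions on later rounds comes from [7]. Our median routine combines the keep-every-second-element method of Munro and Paterson [11] with the analysis of round-robin tournaments by Ajtai, Feldman, Hassidim and Nelson [1].

Our lower bound counts the losses of each element, as is done for a bounded number of lies [12], and moves one element to the top, as is usual for noisy comparisons [7, 14]. The additional step is to separate failures caused by wrong answers from failures caused by never examining the maximum. This makes the bound accurate to second order.

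## 3. PRELIMINARIES

The elements are $x_1>x_2>\dots>x_n$, in an order unknown to the algorithm, and $\mathrm{rk}(x_i)=i$. The *distance* between two elements is the difference of their ranks. A *question* asks which of two elements is larger, and the one reported larger *wins*. We write $\log$ for $\log_2$.

**Error model.** An *error function* is a nondecreasing function $f$ on the positive integers with $f(1)>2$. It is known to the algorithm. A *crowd* assigns to each pair at distance $\Delta$ an unknown error probability in $[0,1/f(\Delta)]$. All questions, including repeated ones, are answered independently.

The analysis in [4] uses the two bounds $1/f(\Delta)$ and $\frac12-\epsilon$ on the error probability. Replacing $f$ by $\max\{f,(\frac12-\epsilon)^{-1}\}$ gives our form. Distances only shrink when ranks are recomputed within a subset, so every subset is again an instance with error function $f$.

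**Problem definition.** An algorithm is *$\delta$-correct* if it outputs $x_1$ with probability at least $1-\delta$ for every order and every crowd. Let $Q(n,\delta)$ be the least $q$ such that some $\delta$-correct randomized algorithm never asks more than $q$ questions.

Put $g=\ln f$. For $0<\eta\le1$ and $0<\delta\le 1$, define
$$
L=\ln\frac1\eta,\qquad w(\Delta)=\Big\lfloor\frac{L}{g(\Delta)}\Big\rfloor,\qquad W(n,\eta)=\sum_{\Delta=1}^{n-1}w(\Delta),
$$
$$
\Phi(n,\delta)=\inf_{0<\eta\le\delta}\big(\eta n+W(n,\eta)\big).
$$
Informally, $x_{\Delta+1}$ must lose $w(\Delta)$ extra times before it can be dismissed with risk $\eta$, and $\eta n$ is the price of accepting that risk. We abbreviate $W(n,\eta)$ to $W$. Since $w$ is nonincreasing,
$$
w(d)\le \frac Wd\quad\text{and}\quad \frac{L}{g(d)}\le1+w(d)\qquad(1\le d\le n-1).\tag{1}
$$
Hidden constants may depend on $f(1)$. In particular, (1) gives $L=O(W+1)$ for $n\ge2$.

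**Tests.** Let
$$\kappa=\inf_{0<p\le1/f(1)}\frac{\ln(4p(1-p))}{2\ln p}.$$
The ratio is continuous and positive and tends to $1/2$ as $p\to0$, so $\kappa>0$. A *test* of two elements with *resolution* $D>0$ and *confidence* $\lambda$ takes the majority of $t$ answers, where $t$ is the least odd integer with $t\ge\lambda/(\kappa g(\lceil D\rceil))$. Its cost is
$$O\big(1+\lambda/g(\lceil D\rceil)\big).\tag{2}$$
The test *fails* if the elements are at distance at least $D$ and the smaller one wins. By the Chernoff bound with $p=1/f(\lceil D\rceil)$, it fails with probability at most $(4p(1-p))^{t/2}\le p^{\kappa t}\le e^{-\lambda}$.

The next three lemmas are proved in Appendix A.1.

**LEMMA 3.1.** *There is a procedure $\mathrm{Knockout}(T,D)$ that makes $|T|-1$ tests in levels $i=0,1,\dots$, with at most $|T|2^{-i}$ tests of resolution $D(2/3)^i$ in level $i$. If no test fails, it returns an element of $T$ of rank at most $\min_{x\in T}\mathrm{rk}(x)+3D$.*

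**LEMMA 3.2.** *Let $|T|\ge2$ be a power of two. There is a procedure $\mathrm{Median}(T,D)$ that makes at most $16|T|2^{-2i/3}$ tests of resolution $D2^{-\lfloor i/3\rfloor}/12$ in level $i=0,1,\dots$, and returns some $y\in T$. If no test fails, then at least $|T|/4$ elements of $T$ have rank at most $\mathrm{rk}(y)+D$, and at least $|T|/4$ have rank at least $\mathrm{rk}(y)-D$.*

**LEMMA 3.3.** *Let $X_1,\dots,X_m\in\{0,1\}$ be adapted to a filtration, and let $q_t$ be the conditional probability that $X_t=1$ given the past. Each of the events $\sum X_t>2\sum q_t+\lambda$ and $\sum q_t>2\sum X_t+2\lambda$ has probability at most $e^{-\lambda}$.*

## 4. MAX AND TOP-K

### 4.1 Finding Max

We first recall the known bounds.

**THEOREM 1 ([4]).** *For unbounded $f$ and constant $\delta$, $Q(n,\delta)\le n+o(\frac n\delta\log\frac1\delta)$. The additive term is $O(\frac{\log\log n}{\delta^2}\log\frac1\delta)$ if $f(\Delta)=\Omega(\Delta)$, and $O(\log^2\frac1\delta)$ if $f(\Delta)\ge2^\Delta$.*

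Our main result is the following.

**THEOREM 2.** *Let $f$ be an error function, $n\ge4$ and $0<\delta\le1/4$.*

*(a) If $f(\Delta)\le B^\Delta$ for all $\Delta$, then*
$$Q(n,\delta)\le(1-\delta)n+O\big(\Phi(n,\delta/2)+1\big),$$
*where the constant depends only on $f(1)$ and $B$. For arbitrary $f$, the bound holds with an additional term $O(\log\frac n\delta\log\log n)$ and constants depending only on $f(1)$.*

*(b) For every $f$, every $\delta$-correct algorithm asks at least*
$$(1-\delta)n+\tfrac1{12}\Phi(n,4\delta)-1$$
*questions in expectation when the order is uniformly random and the crowd makes no errors.*

Suppose $f$ is unbounded and $\delta$ is fixed. Then $W(n,\eta)$ is bounded in $n$ for each fixed $\eta$, so $\Phi(n,\delta/2)=o(n)$. For large $n$, values $\eta>\delta/2$ therefore play no role in the infimum, and the two values of $\Phi$ in the theorem are equal. Evaluating $\Phi$ (Appendix A.2) gives explicit bounds, whose constants may depend on $f$.

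**COROLLARY 1.** *For $0<\delta\le1/4$ and sufficiently large $n$, the overhead $Q(n,\delta)-(1-\delta)n$ is:*

1. *$o(n)$, if $f$ is unbounded and $\delta$ is fixed;*
2. *$\Theta(n/\log n)$, if $f(\Delta)=\Theta(\log(\Delta+1))$ and $\delta$ is fixed;*
3. *$\Theta(n^{1/(a+1)}+\delta^{-1/a})$ for $\delta\ge n^{-a}$, and $\Theta(n\log\frac1\delta/\log n)$ for $\delta<n^{-a}$, if $f(\Delta)=\Theta(\Delta^a)$ with $a>0$;*
4. *$\Theta(\nu\log\min\{\nu,n\})$ with $\nu=\log\frac n\delta$, if $\log f(\Delta)=\Theta(\Delta)$.*

*Moreover, for all $n\ge4$, we have $Q(n,\delta)\le n+O(1/\delta)$ if $f(\Delta)=\Omega(\Delta)$, and $Q(n,\delta)\le n+O(\log\frac1\delta\log\log\frac1\delta)$ if $f(\Delta)\ge2^\Delta$.*

We prove Theorem 2(a) here and Theorem 2(b) in Section 4.2.

**Our Algorithm.** After ignoring a random part of the input, we run two stages. The *filtering stage* spends about one question per element and leaves a small set of survivors. The *final stage* finds the maximum of the survivors.

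Fix $0<\eta\le1/8$, so that $L>2$. Let $\Lambda=C_0L$, where $C_0\ge2$ is a sufficiently large absolute constant. With top-k in mind, we let the filter protect the $k$ largest elements; for max, $k=1$. Put
$$
R=\lceil\eta n+W+2\Lambda\rceil+k,\qquad H=\sum_{1\le j\le\min\{2L,\ \log n\}}\frac1j .
$$

**PROPOSITION 4.1.** *For $n\ge2$, the filtering stage always asks at most $n+O(LH)$ questions and returns a set of $O(R+LH)$ elements. This set contains $x_1,\dots,x_k$ with probability at least $1-(k+\frac12)\eta$.*

**PROPOSITION 4.2.** *On $m$ elements, the final stage always asks $O(m+W(m,\eta))$ questions. It returns their maximum with probability at least $1-\eta/2$.*

**Analysis.** We first derive Theorem 2(a) from the two propositions. Choose $\eta\in[\delta/(2n),\delta/2]$ with $\eta n+W\le\Phi(n,\delta/2)+2$. This is possible because raising a smaller $\eta$ to $\delta/(2n)$ does not increase $W$ and adds less than 1 to $\eta n$.

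Keep a uniformly random subset of $N=\lceil(1-\delta+2\eta)n\rceil$ elements, and run the two stages on it with $k=1$. The subset misses $x_1$ with probability at most $\delta-2\eta$, and the stages fail with probability at most $2\eta$. So the algorithm is $\delta$-correct. Since $W$, $R$ and $H$ are nondecreasing in the number of elements, it asks at most
$$(1-\delta)n+O(\eta n+W+1+LH)$$
questions. For every $f$ we have $LH=O(\log\frac n\delta\log\log n)$. If $f(j)\le B^j$, then $L/j\le(1+w(j))\ln B$ by (1), and so $LH\le(2L+W)\ln B=O(W+1)$. This proves Theorem 2(a).

**Analysis of the Filtering Stage.** We want a pivot whose rank is greater than $R$ but $O(R)$. A sample large enough to supply one may have far more than $R$ elements, so the sample must itself be filtered at one question per element. We therefore use batches of doubling size, each of which supplies the pivot for the next.

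If $R>2^{-16}n$, we return all the elements, and Proposition 4.1 holds trivially. Assume now that $R\le2^{-16}n$, which implies $\eta\le2^{-16}$. Let $J=\lceil\log(n/R)\rceil$. Then $J\le\log n$ and $J\le1+\log\frac1\eta\le2L\le\Lambda$. For $1\le j\le J$, let
$$
\pi_j=2^{-j}\Lambda/R,\qquad b_j=\text{the power of two in }[64\Lambda/j,\ 128\Lambda/j).
$$
Thus $\sum_j\pi_j\le\Lambda/R\le1/2$, $b_j\ge64$, and $\sum_jb_j\le128\Lambda H$.

We use *dummy* elements with distinct ranks $n+1,n+2,\dots$. Questions involving a dummy are answered correctly at no cost. All tests in this stage have confidence $\Lambda$.

> **Algorithm 1** The filtering stage.
>
> 1. Independently put each element in batch $j\in\{1,\dots,J\}$ with probability $\pi_j$, and in batch 0 otherwise. Put each element of batch $j\ge1$ in one of $b_j$ groups, independently and uniformly.
> 2. Let the pivot $y_J$ be the dummy of rank $n+1$.
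> 3. For $j=J,J-1,\dots,0$, ask one question between $y_j$ and each element of batch $j$. The elements that win are *survivors*. Then, if $j\ge1$:
>    - Represent each group by $\mathrm{Knockout}(\text{its survivors},R)$, or by a new dummy if it has none.
>    - Let $z_j=\mathrm{Median}(\text{the }b_j\text{ representatives},R)$.
>    - Let $y_{j-1}$ be the winner of a test between $y_j$ and $z_j$ with resolution $R$.
> 4. Return the survivors of all batches.
>
> Let $C_1=2\cdot10^4$. Abort and return the empty set as soon as batches $1,\dots,J$ together have more than $C_1\Lambda H$ survivors, or batch 0 has more than $C_1R$.

The tests serve only to choose pivots. They never remove a survivor.

*Number of questions.* By (1) and (2), a test of resolution $D\le R$ costs $O(1+W/D)=O(R/D)$. A call to Knockout on $T$ therefore costs $O(|T|\sum_i(3/4)^i)=O(|T|)$, and a call to Median costs $O(|T|\sum_i2^{-i/3})=O(|T|)$. By the abort rule, all tests together cost $O(\Lambda H)$. There are at most $n$ other questions. The abort rule also gives the size bound in Proposition 4.1.

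*Correctness.* By (1), $w(W+1)=0$. Hence
$$\text{an answer at distance at least }W+1\text{ is wrong with probability at most }\eta.\tag{3}$$
Call the largest element of a group its *leader*. Let $u_{j,i}$ be the rank of the leader of group $i$ in batch $j$, with $u_{j,i}=n$ if the group is empty. Put $U_j=(\pi_j/b_j)\sum_iu_{j,i}$. Statements about pivots below refer to the batches that the algorithm actually starts.

**LEMMA 4.1.** *With probability at least $1-\eta/2$, all of the following hold.*

- *(E1) No test fails.*
- *(E2) Each batch $j\ge1$ contains fewer than $b_j/4$ of $x_1,\dots,x_{2R}$.*
- *(E3) $\sum_jU_j\le258\Lambda H$ and $U_1\le258\Lambda$.*
- *(E4) In each batch $j\ge1$, fewer than $b_j/8$ leaders have rank at most $\mathrm{rk}(y_j)-R$ and yet lose to $y_j$.*
- *(E5) Batches $1,\dots,J$ together have at most $\Lambda+4\sum_{j\ge1}\pi_j(\mathrm{rk}(y_j)+2R)$ survivors, and batch 0 has at most $\Lambda+2(\mathrm{rk}(y_0)+2R)$.*

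PROOF. (E1) Since $H\le\Lambda$, the number of tests is at most an absolute constant times $\Lambda^2$. Each fails with conditional probability at most $e^{-\Lambda}$.

(E2) The count is binomial with mean $\mu=2\Lambda2^{-j}$. Let $s=b_j/4\ge16\Lambda/j$. Then $e\mu/s\le ej2^{-j}/8\le2^{-j/2}$. The count reaches $s$ with probability at most $(e\mu/s)^s\le2^{-8\Lambda}\le e^{-\Lambda}$.

(E3) Fix a set $\Gamma$ of groups, and reveal the assignments of $x_1,\dots,x_n$ in this order. Let $X_r=1$ if $x_r$ is the leader of a group in $\Gamma$. Then $\sum X_r\le|\Gamma|$, and $q_r$ is the total probability of the groups in $\Gamma$ with $u_{j,i}\ge r$. By Lemma 3.3, except with probability $e^{-\Lambda}$,
$$\sum_{(j,i)\in\Gamma}\frac{\pi_j}{b_j}u_{j,i}=\sum_rq_r\le2|\Gamma|+2\Lambda .$$
Apply this to the set of all groups, and to the set of groups of batch 1.

(E4) Condition on all assignments and on the execution before batch $j$. By (3), the leaders in question lose independently, each with probability at most $\eta$. At least $b_j/8$ of them lose with probability at most $2^{b_j}\eta^{b_j/8}\le\eta^{b_j/16}\le\eta^4$.

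(E5) Now reveal the assignments as the algorithm runs. When batch $j\ge1$ starts, take the unassigned elements one at a time. Decide whether the element joins the batch and, if so, ask its question. It joins with probability $\pi_j/(1-\sum_{i>j}\pi_i)\le2\pi_j$. If its rank is at least $\mathrm{rk}(y_j)+R$, it then wins with probability at most $\eta$. So the conditional probabilities of joining and surviving sum to at most
$$2\pi_j(\mathrm{rk}(y_j)+R+\eta n)\le2\pi_j(\mathrm{rk}(y_j)+2R).$$
For batch 0 the same holds with 1 in place of $2\pi_j$. Apply Lemma 3.3 to batches $J,\dots,1$ together, and separately to batch 0, with all variables set to zero after an abort. Each bound fails with probability at most $e^{-\Lambda}$.

The total failure probability is at most $c\Lambda^2e^{-\Lambda}+2L\eta^4$, where $c$ is an absolute constant independent of $C_0$. For large enough $C_0$ this is at most $\eta/2$. □

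**LEMMA 4.2.** *Under (E1)–(E5), every pivot has rank greater than $R$, and $\mathrm{rk}(y_{j-1})\le8U_j/\pi_j+5R$ for $j\ge1$.*

PROOF. By Lemma 3.2, at least $b_j/4$ representatives have rank at most $\mathrm{rk}(z_j)+R$. By (E2), one of these has rank greater than $2R$. Thus $\mathrm{rk}(z_j)>R$. Every pivot is $y_J$ or some $z_j$, so the first claim follows.

For the second claim, let $v=8U_j/\pi_j$, which is eight times the average of the $u_{j,i}$. By (E1),
$$\mathrm{rk}(y_{j-1})\le\min\{\mathrm{rk}(y_j),\mathrm{rk}(z_j)\}+R .$$
So we are done unless $\mathrm{rk}(y_j)\ge v+R$.

Assume this inequality. Tests involving dummies are correct, so $\mathrm{rk}(y_j)\le n+1$, and hence $v<n$. By Markov's inequality, at least $7b_j/8$ groups have $u_{j,i}\le v$, and these groups are nonempty. By (E4), more than $3b_j/4$ of their leaders survive. By Lemma 3.1, more than $3b_j/4$ representatives have rank at most $v+3R$. By Lemma 3.2, one of them has rank at least $\mathrm{rk}(z_j)-R$. Therefore $\mathrm{rk}(z_j)\le v+4R$, as required. □

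Substitute Lemma 4.2 and (E3) into (E5), using $\pi_j=2\pi_{j+1}$ and $\pi_Jn\le\Lambda$. Batches $1,\dots,J$ have at most
$$\Lambda+4\pi_J(n+1)+64\sum_jU_j+28R\sum_j\pi_j\le(37+64\cdot258)\Lambda H<C_1\Lambda H$$
survivors. Batch 0 has at most $\Lambda+2(16\cdot258+7)R<C_1R$. These bounds apply up to and including the moment of any abort, so under (E1)–(E5) no abort occurs.

Finally, the survival of each $x_i$ with $i\le k$ is decided by one question. If its pivot has rank greater than $R$, their distance is at least $R+1-k\ge W+1$. By (3), the probability that $x_i$ meets such a pivot and loses is at most $\eta$. A union bound with Lemma 4.1 proves Proposition 4.1.

**Analysis of the Final Stage.** Here we remove a constant fraction of the elements in each round. Ranks in round $j$ are taken within the current set $S_j$.

> **Algorithm 2** The final stage, on a set $S_0$ of $m$ elements.
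>
> 1. For $j=0,1,\dots$, while $m_j=|S_j|\ge64$, put $D_j=m_j/36$ and do the following, using confidence $\lambda_j=\Lambda+j$ in all tests:
>    - Draw a uniformly random $T\subseteq S_j$ whose size is the largest power of two not exceeding $\min\{m_j,64\lambda_j\}$.
>    - Let $y=\mathrm{Median}(T,D_j)$.
>    - Test every other element of $S_j$ against $y$ with resolution $D_j$. Let $S_{j+1}$ consist of those that win.
>    - Abort if $|S_{j+1}|>\frac{35}{36}m_j$.
> 2. Run a knockout tournament on the remaining elements, using tests of resolution 1 and confidence $\Lambda$. Return the winner.
>
> After an abort, or if no element remains, the output is arbitrary.

*Correctness.* Consider round $j$ and let $h=\lfloor m_j/8\rfloor$. Since $m_j\ge64$, we have $h\ge m_j/9=4D_j$.

We claim that $T$ contains fewer than $|T|/4$ of the $h$ largest elements, and fewer than $|T|/4$ of the $h$ smallest. If $|T|>m_j/2$, this is certain. Otherwise $|T|>32\lambda_j$. By Hoeffding's inequality for sampling without replacement [9], the claim then fails with probability at most $2e^{-|T|/32}\le2e^{-\lambda_j}$.

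Suppose that the claim holds and that none of the $O(\lambda_j)$ tests in Median fails. Lemma 3.2 gives
$$h+1-D_j\le\mathrm{rk}(y)\le m_j-h+D_j .$$
The maximum of $S_j$ is at least $D_j$ ranks above $y$, so it is removed with probability at most $e^{-\lambda_j}$. The $\lceil h/2\rceil$ smallest elements are at least $D_j$ ranks below $y$. By Markov's inequality, at least half of them are removed, except with probability $2e^{-\lambda_j}$. In that case at least $h/4\ge m_j/36$ elements are removed and there is no abort.

The failure probability, including step 2, is thus at most an absolute constant times $\sum_{j\ge0}\lambda_je^{-\lambda_j}$. This is at most $\eta/2$ for large enough $C_0$.

*Number of questions.* Step 2 costs $O(1+L/g(1))=O(1+W(m,\eta))$, and nothing if $m\le1$. Let $D_{j,i}=m_j2^{-\lfloor i/3\rfloor}/432$. By Lemma 3.2, (1) and (2), round $j$ costs
$$O\Big(\sum_{i\ge0}m_j2^{-2i/3}\big(1+j+w(\lceil D_{j,i}\rceil)\big)\Big),$$
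where the term $i=0$ also covers the tests against $y$. The abort rule ensures that $m_j\le(35/36)^jm$, so the terms without $w$ sum to $O(m)$ over all rounds.

For fixed $i$, the intervals $(\frac{35}{36}D_{j,i},D_{j,i}]$ are disjoint and lie in $(0,m-1]$. As $w$ is nonincreasing,
$$\sum_jD_{j,i}\,w(\lceil D_{j,i}\rceil)\le36\int_0^{m-1}w(\lceil x\rceil)\,dx=36\,W(m,\eta).$$
Since $m_j2^{-2i/3}\le432\cdot2^{-i/3}D_{j,i}$, the remaining terms sum to $O(W(m,\eta))$. This proves Proposition 4.2.

### 4.2 Lower Bound

Fix a $\delta$-correct algorithm. Let $P_0$ and $E_0$ refer to a uniformly random order and the error-free crowd. Let $M$ be the number of questions asked. We may assume $E_0M<\infty$. Put
$$Z=E_0M-(1-\delta)n+1,\qquad \beta=\min\{\delta,\,2Z/n\}.$$
We must show that $\Phi(n,4\delta)\le12Z$. The first lemma says that an algorithm with small $Z$ uses up almost all of its allowed failure probability by never examining the maximum.

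**LEMMA 4.3.** *Let the order be uniformly random, and let the crowd err only on questions involving $x_1$. Then the probability that $x_1$ appears in a question and another element is output is at most $\beta$.*

PROOF. The bound $\delta$ is immediate. For the other bound, first consider the error-free crowd. Form the graph on all $n$ elements whose edges are the pairs asked. Given the algorithm's coins and all the answers, the order is uniform among those consistent with the answers. The answers do not constrain how different connected components interleave. So each component $K$ contains $x_1$ with conditional probability $|K|/n$.

Let $K$ be the component of the output. Correctness gives $E_0|K|\ge(1-\delta)n$. Let $V$ consist of the output and all elements that appear in a question. At least $|K|-1$ questions lie inside $K$, so
$$|V|\le|K|+2(M-|K|+1),\qquad\text{and hence}\qquad E_0|V|\le(1-\delta)n+2Z .$$
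Since $V$ is a union of components, $P_0[x_1\notin V]=1-E_0|V|/n\ge\delta-2Z/n$.

An execution with $x_1\notin V$ asks no question about $x_1$, so it has the same probability under the crowd in the lemma. Such executions are failures, and they are disjoint from the event in the lemma. That event therefore has probability at most $2Z/n$. □

For $1\le\Delta\le n-1$, let $\ell_\Delta$ be the number of questions lost by $x_{\Delta+1}$. Let $A_\Delta$ be the event that $x_{\Delta+1}$ is not the output.

**LEMMA 4.4.** *For every $\Delta$,*
$$P_0[A_\Delta,\ \ell_\Delta=0]\le\delta\qquad\text{and}\qquad E_0\big[f(\Delta)^{-\ell_\Delta}\,\mathbf 1\{A_\Delta,\ \ell_\Delta\ge1\}\big]\le\beta .$$

PROOF. Consider the crowd that errs with probability $1/f(\Delta)$ on the pairs $(x_1,x_j)$ with $2\le j\le\Delta+1$, and never errs otherwise. It is allowed because $f$ is nondecreasing.

For an order $\sigma$, let $x$ be its element of rank $\Delta+1$, and obtain $\sigma'$ by moving $x$ to the top. The map $\sigma\mapsto\sigma'$ is a bijection. Fix the algorithm's coins, and take the error-free execution on $\sigma$. On $\sigma'$, the new crowd reproduces each loss of $x$ with probability $1/f(\Delta)$, and every other answer with certainty. So it reproduces the whole execution with probability $f(\Delta)^{-\ell_\Delta}$.

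If $A_\Delta$ holds, the reproduced execution outputs a wrong element. If also $\ell_\Delta\ge1$, the maximum of $\sigma'$ appears in a question. Average over $\sigma$ and the coins. The first bound follows from $\delta$-correctness, and the second from Lemma 4.3. □

**Proof of Theorem 2(b).** Under $P_0$ the maximum never loses, so $M=\sum_\Delta\ell_\Delta$. The complements of the events $A_\Delta$ are disjoint failures, of total probability at most $\delta$. By Lemma 4.4, the expected number of $\Delta$ with $\ell_\Delta=0$ is therefore at most $(n-1)\delta+\delta=n\delta$. It follows that
$$Z\ge\sum_{\Delta=1}^{n-1}E_0\max\{\ell_\Delta-1,0\}.\tag{4}$$

We also have $P_0[A_\Delta,\ \ell_\Delta\ge1]\ge1-2\delta\ge1/2$, which implies $\beta>0$. Take $\eta=4\beta\le4\delta$. By definition, $f(\Delta)^{-w(\Delta)}\ge\eta$. Lemma 4.4 then gives
$$P_0[A_\Delta,\ 1\le\ell_\Delta\le w(\Delta)]\le\beta/\eta=1/4 .$$
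Hence $P_0[\ell_\Delta\ge w(\Delta)+1]\ge1/4$, and (4) yields $W(n,\eta)\le4Z$. Since also $\eta n\le8Z$, we obtain $\Phi(n,4\delta)\le12Z$. □

### 4.3 Polynomially Small Failure Probability

When $f$ is polynomial and $\delta$ is a sufficiently small power of $1/n$, the overhead has order $n$. In this regime we can identify the leading constant. The proof is in Appendix A.3.

**THEOREM 3.** *Let $f(\Delta)=\Theta(\Delta^a)$, where $a,\gamma>0$ are constants and $\gamma/a$ is not an integer. Then $Q(n,n^{-\gamma})=(\lceil\gamma/a\rceil+o(1))\,n$. The lower bound also holds for the expected number of questions.*

### 4.4 Finding Top-k

We combine our filter with the following result of [7]. If each answer is wrong with probability at most a constant below $1/2$, then $O(m\log\frac k\delta)$ questions find the $k$ largest of $m$ elements with probability at least $1-\delta$.

**COROLLARY 2.** *Let $0<\delta\le1/4$, $1\le k\le n/2$, and $\eta=\delta/(Ck\log\frac k\delta)$ for a sufficiently large constant $C$. For every $f$, the set $\{x_1,\dots,x_k\}$ can be found with probability at least $1-\delta$ using at most*
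$$n+O\Big(\big(k+W(n,\eta)+\log^2\tfrac k\delta\big)\log\tfrac k\delta\Big)$$
*questions. This is $n+O(\frac k\delta\log^2\frac k\delta)$ if $f(\Delta)=\Omega(\Delta)$, and $n+O(k\log\frac k\delta+\log^3\frac k\delta)$ if $f(\Delta)\ge2^\Delta$.*

The corresponding bounds in [4] all contain a term $\frac{k^2}\delta\log\frac k\delta$.

PROOF. Ignore $\lfloor\delta n/(2k)\rfloor$ random elements. This loses a top-k element with probability at most $\delta/2$. Run the filter on the rest, which fails with probability at most $(k+\frac12)\eta\le\delta/4$. Then run the algorithm of [7] on the survivors with failure probability $\delta/4$. Since $H\le2L$, the total cost is at most
$$n-\frac{\delta n}{2k}+O\Big((\eta n+k+W+L^2)\log\frac k\delta\Big),$$
with a hidden constant independent of $C$. For large $C$, the negative term absorbs the term containing $\eta n$. Also $L=O(\log\frac k\delta)$. The special cases follow from (5) and (6) in Appendix A.2. □

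## 5. CONCLUSIONS

We determined the cost of max in the variable error model to second order, for error functions of at most exponential growth. The overhead is governed by how often each element must lose before it can be dismissed, balanced against the questions saved by ignoring part of the input.

Several questions remain. For superexponential $f$ our bounds on the overhead differ by a factor $O(\log\log n)$. Our constants are large, and the exact coefficient of $\sqrt n$ for linear $f$ is unknown. The lower bound uses the fact that $1/f$ is only an upper bound on the error, so it would be interesting to study a crowd whose error probabilities are exactly $1/f(\Delta)$. Finally, we have no matching lower bound for top-k.

## APPENDIX

## A. OMITTED PROOFS

### A.1 Proofs of Lemmas 3.1–3.3

**Proof of Lemma 3.1.** In level $i$, pair up the remaining elements, giving at most one a bye. Test each pair with resolution $D(2/3)^i$ and drop the losers. Stop when one element remains.

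Level $i$ starts with $\lceil|T|2^{-i}\rceil$ elements and is run only if $|T|2^{-i}>1$, so it makes at most $|T|2^{-i}$ tests. If no test fails, the least remaining rank increases by at most $D(2/3)^i$ in that level. These increases sum to at most $3D$. □

**Proof of Lemma 3.2.** Put $T_0=T$, $s_i=32\cdot2^{\lfloor i/3\rfloor}$ and $d_i=D2^{-\lfloor i/3\rfloor}/12$. Then $\sum_i1/s_i=3/16$ and $\sum_i2d_i=D$.

To *order* a block in level $i$, test all its pairs with resolution $d_i$ and list its elements by decreasing number of wins, breaking ties arbitrarily. The procedure is as follows.

- If $|T_i|\le s_i$, order $T_i$ and return the element $y$ in position $|T_i|/2$.
- Otherwise, split $T_i$ into blocks of size $s_i$ and order each block. Let $T_{i+1}$ consist of the elements in even positions.

Level $i$ makes at most $|T_i|s_i/2\le16|T|2^{-2i/3}$ tests.

Assume that no test fails. As in [1, Theorem 3.1], if $x$ precedes $x'$ in a block, then $\mathrm{rk}(x)\le\mathrm{rk}(x')+2d_i$. Otherwise $x'$ would beat $x$ and every element that $x$ beats, and so would have more wins.

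Let $F_i(t)$ and $G_i(t)$ be the fractions of $T_i$ with rank at most $t$ and at least $t$, respectively. Suppose a block retains $c\ge1$ elements of rank at most $t$. The last of them is in position at least $2c$, so the block has at least $2c$ elements of rank at most $t+2d_i$. Suppose instead that it retains $c\ge1$ elements of rank at least $t$. The first of them is in position at most $s_i-2c+2$, so the block has at least $2c-1$ elements of rank at least $t-2d_i$. Summing over blocks gives
$$F_i(t+2d_i)\ge F_{i+1}(t),\qquad G_i(t-2d_i)\ge G_{i+1}(t)-1/s_i .$$
In the last level $i$, both $F_i(\mathrm{rk}(y)+2d_i)$ and $G_i(\mathrm{rk}(y)-2d_i)$ are at least $1/2$. Hence $F_0(\mathrm{rk}(y)+D)\ge1/2$ and $G_0(\mathrm{rk}(y)-D)\ge1/2-3/16>1/4$. □

**Proof of Lemma 3.3.** For $q\in[0,1]$ we have $1+(e-1)q\le e^{2q}$ and $1-(1-e^{-1})q\le e^{-q/2}$. So $\exp\sum_{s\le t}(X_s-2q_s)$ and $\exp\sum_{s\le t}(q_s/2-X_s)$ are supermartingales starting at 1. Apply Markov's inequality at $t=m$. □

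### A.2 Proof of Corollary 1

**Unbounded error function.** We saw that $\Phi(n,\delta/2)=o(n)$ for fixed $\delta$. The additional term in Theorem 2(a) is also $o(n)$, and the overhead is at least $-1$ by Theorem 2(b).

In the next three cases $f$ grows at most exponentially. It suffices to bound $\Phi(n,\delta/2)$ from above and $\Phi(n,4\delta)$ from below.

**Logarithmic error function.** Take $\eta=2/f(\lceil\sqrt n\rceil)$, which is at most $\delta/2$ for large $n$. Then $w(\Delta)=0$ for $\Delta\ge\sqrt n$, so $W=O(\sqrt n\log\log n)$, while $\eta n=O(n/\log n)$. Conversely, for any $\eta$, either $\eta n>n/f(n)$, or $\eta\le1/f(n)$ and $W\ge n-1$.

**Polynomial error function.** We have
$$W=\sum_{t\ge1}\big|\{\Delta<n: f(\Delta)\le\eta^{-1/t}\}\big|.$$
The first term is $O(\eta^{-1/a})$, and is at least $\min\{n,c\eta^{-1/a}\}-1$ for some constant $c>0$. There are $O(L)$ further nonzero terms, each $O(\eta^{-1/(2a)})$. Thus
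$$\min\{n,c\eta^{-1/a}\}-1\le W\le O(\eta^{-1/a}).\tag{5}$$

Let $\delta\ge n^{-a}$. The choice $\eta=\min\{\delta/2,n^{-a/(a+1)}\}$ gives the upper bound. For the lower bound, take any $\eta\le4\delta$. By (5), $W+1=\Omega(\delta^{-1/a})$. Also, one of $\eta n$ and $W+1$ is $\Omega(n^{1/(a+1)})$, according to whether $\eta\ge n^{-a/(a+1)}$ or not.

Let $\delta<n^{-a}$. The choice $\eta=\delta/2$ gives the upper bound, because $W\le L\sum_{\Delta<n}1/g(\Delta)=O(nL/\log n)$ and $L=\Omega(\log n)$. For any $\eta\le4\delta$, (5) gives $W=\Omega(n)$. In addition, $W+n\ge(n-1)L/g(n)$. Together these give $W=\Omega(n\log\frac1\delta/\log n)$.

**Exponential error function.** Here $w(\Delta)=\Theta(L/\Delta)$ if $g(\Delta)\le L$, and $w(\Delta)=0$ otherwise. Hence
$$W=O\big(L\log(2+\min\{L,n\})\big),\tag{6}$$
with a matching lower bound once $L$ and $n$ are large. The choice $\eta=\delta/(2n)$ gives the upper bound.

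For the lower bound, take any $\eta\le4\delta$. If $\eta>n^{-1/2}$, then $\nu=O(\log n)$ and $\eta n>\sqrt n=\Omega(\nu\log\nu)$. Otherwise $L\ge\max\{\frac12\ln n,\ \ln\frac1{4\delta}\}=\Omega(\nu)$, and so $W=\Omega(\nu\log\min\{\nu,n\})$.

**Additive terms independent of $n$.** Replacing $f$ by a smaller error function only enlarges the set of crowds. So we may assume $f(\Delta)=\Theta(\Delta)$ or $\log f(\Delta)=\Theta(\Delta)$, respectively. Let $C\ge2$ bound the constant in Theorem 2(a), and take $\eta=\delta/C$. Then
$$Q(n,\delta)\le n+C\big(W(n,\delta/C)+1\big).$$
Now apply (5) or (6). □

### A.3 Proof of Theorem 3

Let $\delta=n^{-\gamma}$ and $t=\lceil\gamma/a\rceil$, so that $a(t-1)<\gamma<at$.

**Lower bound.** By Lemma 4.4 and $P_0[A_\Delta]\ge1-\delta$,
$$P_0[\ell_\Delta\le t-1]\le2\delta+\delta f(n)^{t-1}=o(1),$$
uniformly in $\Delta$. Hence $E_0M=\sum_\Delta E_0\ell_\Delta\ge(t-o(1))n$.

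**Upper bound.** Sample $\lceil\log^3n\rceil$ elements without replacement. Sort them by testing all pairs with resolution 1 and confidence $\log^2n$, which takes $o(n)$ questions. Let $y$ be the $\lceil\log^2n\rceil$-th largest. By the Chernoff bounds, which also hold without replacement [9], we have
$$\frac n{2\log n}\le\mathrm{rk}(y)\le\frac{2n}{\log n}$$
except with probability $e^{-\Omega(\log^2n)}=o(\delta)$. Assume that this holds.

Ask $t$ questions between $y$ and each other element, and keep the elements that win at least once. The maximum is dropped with probability $O((\log n/n)^{at})=o(\delta)$. Elements of rank greater than $3n/\log n$ are kept independently, each with probability $O((\log n/n)^a)=o(1/\log n)$. So at most $m=\lceil4n/\log n\rceil$ elements are kept, except with probability $e^{-\Omega(n/\log n)}=o(\delta)$. Abort if more are kept.

Finally, apply Proposition 4.2 with $\eta=\delta$. It fails with probability at most $\delta/2$, and costs
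$$O(m+W(m,\delta))=O(m+m\log n/\log m)=o(n).$$
For large $n$ the algorithm is $\delta$-correct and never asks more than $tn+o(n)$ questions. □
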